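# On the long-time behaviour of an SDE system modelling grid cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid cells are modelled as an attractor network, and without noise this description rests on Hopfield's energy. With noise, the mean field limit is a nonlinear Fokker–Planck system with no known gradient structure. We construct a Lyapunov functional for this system, for additive noise of any strength. We assume a constant external input, a monotone Lipschitz firing rate, regular kernels with an even average, and either a rate bounded above or inhibitory connections. Every solution then approaches the set of stationary states. For analytic rates, and for the ReLU with band-limited connectivity, it converges to a single state, and the stable states are exactly the local minimizers of an explicit energy. In these two cases large finite networks stay near the set of least-energy patterns for exponentially long times. If the noise has a small correlation radius, their expected long-run fraction of time away from the stable states is exponentially small.

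## 1. Introduction

Grid cells were first recorded in the entorhinal cortex of rats in 2005 [21]. Each of them fires when the animal passes through a vertex of a triangular lattice covering its environment. The standard explanation is that they form a continuous attractor network [6, 18]: recurrent connections drive the activity towards a stable pattern on the neural sheet, and the translations of this pattern encode position. For deterministic networks with symmetric connections, convergence to equilibrium follows from the energy of Cohen and Grossberg [16] and Hopfield [22].

Carrillo, Holden and Solem [9] introduced a stochastic model in order to ask how much of this picture survives noise. Its mean field limit was proved in [7], and Clini [14] described the Gaussian fluctuations around that limit for spatially correlated noise. Both results concern bounded time intervals. They leave open whether the noisy network is an attractor network at all, that is, whether it settles on a pattern and which patterns it selects. The present work addresses these questions for an animal at rest.

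The model has $N$ columns at points $x_1,\dots,x_N$ of a flat torus $Q$ of volume one. Each column holds $M$ neurons for each orientation $\beta=1,\dots,d_v$. Their activities $u^\beta_{ik}\ge0$ solve

$$
\begin{cases}
du^\beta_{ik}=\big(\phi(I_{MN}(x_i,t))-u^\beta_{ik}\big)\,dt+\sqrt{2\sigma}\,dW^\beta_{ik}+d\ell^\beta_{ik},\\[1mm]
I_{MN}(x,t)=B+\dfrac1{d_vMN}\displaystyle\sum_{\beta,j,k}K^\beta(x-x_j)\,u^\beta_{jk}(t).
\end{cases}\tag{1.1}
$$

Here $\phi$ is the firing rate, $K^\beta$ are the connectivity kernels and $B$ is the external input. The nondecreasing process $\ell^\beta_{ik}$ reflects the activity at zero. As in [14], the Brownian motions of different columns may be correlated within a radius of order $\epsilon$. The mean field limit is

$$
\begin{cases}
\partial_tf^\beta+\partial_u\big((\phi(I)-u)f^\beta\big)=\sigma\partial_u^2f^\beta,\qquad \big(\phi(I)f^\beta-\sigma\partial_uf^\beta\big)\big|_{u=0}=0,\\[1mm]
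I=B+\dfrac1{d_v}\displaystyle\sum_\beta K^\beta*m^\beta,\qquad m^\beta(x,t)=\int_0^\infty u\,f^\beta(x,t,du).
\end{cases}\tag{1.2}
$$

The known results on the dynamics of (1.2) are local; see the survey [10]. Linear stability of the homogeneous state is studied in [9], and branches bifurcating from it are constructed in [11]. In [12], Carrillo, Roux and Solem prove nonlinear stability for nearby data, either under a smallness condition on the coupling or for homogeneous states under a coercivity condition. They give a Lyapunov functional only for $\sigma=0$. The recent numerical study [13] uses the model as its example of an equation that is not a gradient flow.

**Remark 1.1.** The usual routes to global results are not available. Reflection adds the term $\sigma f^\beta|_{u=0}$ to the equation for $m^\beta$, so the means do not solve a closed equation to which Hopfield's argument could be applied. The free energy of McKean–Vlasov theory [8] requires an affine $\phi$. Methods based on a comparison principle for the whole system, as in [25], require cooperative interactions, whereas grid cell networks are inhibitory.

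A neuron with constant input $a$ has the equilibrium law $\pi_a(du)\propto e^{-(u-\phi(a))^2/2\sigma}du$ on $\mathbb R_+$. Let $\mu(a)$ be its mean, let $\Psi(a)=\int_0^a\mu$, and let $\Psi^*$ be the Legendre transform of $\Psi$. With $K=d_v^{-1}\sum_\beta K^\beta$, define

$$
\mathcal E(m)=\int_Q\Psi^*(m)\,dx-\frac12\int_Qm\,(K*m)\,dx-B\int_Qm\,dx.\tag{1.3}
$$

This is Hopfield's energy with the gain $\mu$ in place of $\phi$. Our main observation is that it extends to a functional of the full law which decreases in time. Up to an additive constant, the extension is

$$
\mathcal F(f)=\frac12\int_Q\int_{-A}^A\mathcal W_1\big(f(x),\pi_a\big)\,da\,dx-\frac12\int_Qm\,(K*m)\,dx-B\int_Qm\,dx,\tag{1.4}
$$

where $m$ is the mean of $f$, $\mathcal W_1$ is the Wasserstein distance and $A$ is a large constant.

**Theorem** (Theorems 3.2, 3.4, 3.6 and 3.9 below). *Let $\sigma>0$ and let $\phi$ be nondecreasing and Lipschitz. Let the $K^\beta$ have absolutely convergent Fourier series, with $K$ even. Suppose that $\phi$ is bounded above or that all $K^\beta\le0$.*

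1. *The functional $\mathcal F$, corrected by a term measuring the differences between orientations, is a strict Lyapunov functional for (1.2). Every solution with finite mean activity approaches the set of stationary states.*

*Suppose in addition that $\phi$ is real analytic, or that $\phi(a)=a_+$ and $K$ is a trigonometric polynomial.*

2. *Every such solution converges to one stationary state. A stationary state is Lyapunov stable if and only if its mean is a local minimizer of $\mathcal E$ in $L^1(Q)$.*
3. *Let the columns form a fine regular grid, let the initial mean activity be bounded, and let $n\simeq M\min\{N,\epsilon^{-d}\}$ be large. With probability at least $1-e^{-cn}$, the field $I_{MN}$ is close to a stationary input up to time $e^{cn}$, apart from a set of times of bounded measure. If $\epsilon$ is small, the expected fraction of $[0,t]$ that it spends away from the inputs of stable states is at most $e^{-cn}$ in the limit $t\to\infty$.*

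No smallness of the coupling or of the data is required, and no relation between $M$ and $N$. For inhibitory networks with analytic rate, it follows that stable patterns exist whenever the homogeneous state is linearly unstable, however far from a bifurcation. Under a resonance condition we also obtain bistability, of the kind suggested by the hysteresis in the simulations of [9]; see Corollary 3.7.

The closest result to part 3 that we know is due to Agathe-Nerine [2]. It concerns Hawkes processes with a cosine kernel, started near a stable bump, on polynomial time scales. There the limit is a closed neural field equation.

**Remark 1.2.** The framework of [7, 14] also allows time-dependent inputs and a noise intensity that depends on the input. These are not covered here. For the ReLU with a general kernel we prove only part 1.

***Overview of the methods.***

Although the network does not preserve order, each neuron does. Split $\mathcal W_1(\rho,\pi_a)$ into the amount by which $\rho$ exceeds $\pi_a$ and the amount by which it falls short. The first decays while the input is below $a$, and the second while it is above $a$. Their difference is the difference of the means. Integrating in $a$ therefore gives a quantity whose time derivative is at most $I\,\partial_tm$. Since $K$ is even, $\int_QI\,\partial_tm\,dx$ is an exact derivative, and this yields (1.4).

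Distances to an ordered family of steady states are familiar from Kruzhkov's entropies [23] and their adapted versions [4]. Input–output inequalities of this form are called counterclockwise in control theory [3]. To our knowledge, their combination into a Lyapunov functional for (1.2) is new.

The functional $\mathcal F$ is not smooth. However, it is the sum of its own dissipation and a regular function of the input, so the gradient inequalities of Łojasiewicz, Simon [26] and Kurdyka [24] can be used. The classification of stable states then follows the finite-dimensional argument of Absil and Kurdyka [1].

For the particle system, Sznitman's coupling [27] and Gaussian concentration show that $I_{MN}$ drives an approximate solution of (1.2). The dissipation inequality tolerates the error. Unstable states are excluded by comparing upward and downward crossings of an energy level, in the spirit of Freidlin and Wentzell [20].

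***Structure of the work.***

Section 2 contains the hypotheses, the estimates for one neuron and the results we quote. Section 3 constructs the functional and states its consequences. The proofs are in Section 4.

## 2. Preliminaries and auxiliary results

### 2.1. Hypotheses and notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ for the pairing and the Lebesgue norms on $Q=\mathbb R^d/\Gamma$. Fourier coefficients are $\hat K(p)=\int_QK(x)e^{-ip\cdot x}dx$. The constants $\sigma>0$ and $B\in\mathbb R$ are arbitrary. The following hypotheses are in force throughout.

- **(H1)** The function $\phi:\mathbb R\to\mathbb R$ is nondecreasing and $L$-Lipschitz, with $L>0$.
- **(H2)** We have $\sum_p|\hat K^\beta(p)|<\infty$ for each $\beta$, and $K=d_v^{-1}\sum_\beta K^\beta$ is even.
- **(H3)** Either $\phi$ is bounded above, or $K^\beta\le0$ for each $\beta$.

The next hypothesis is used only where stated.

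- **(A)** Either $\phi$ is real analytic, or $\phi(a)=a_+$ and $K$ is a trigonometric polynomial.

For example, (H2) and (H3) hold for the usual kernels $K^\beta=K_0(\cdot-r^\beta)$ if $K_0\le0$ is even, $K_0\in H^s(Q)$ with $s>d/2$, and the shifts come in opposite pairs. The logistic sigmoid and the smoothed ReLU $\frac12(a+\sqrt{a^2+c})$, $c>0$, satisfy (H1) and (A).

Set $\kappa=1+\max_\beta\|K^\beta\|_\infty$. Let $\bar h=\sup\phi$ in the first case of (H3) and $\bar h=\phi(B)$ in the second. Every input $I$ produced by nonnegative activities satisfies $\phi(I)\le\bar h$.

For a probability measure $\rho$ on $\mathbb R_+$ with finite first moment, $m(\rho)$ denotes its mean. We use the one-sided distance

$$
\mathcal W_+(\rho,\rho')=\inf_{X\sim\rho,\,X'\sim\rho'}\mathbb E(X-X')_+=\tfrac12\big(\mathcal W_1(\rho,\rho')+m(\rho)-m(\rho')\big).\tag{2.1}
$$

It satisfies the triangle inequality, and $\mathcal W_+(\rho,\rho')+\mathcal W_+(\rho',\rho)=\mathcal W_1(\rho,\rho')$.

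Let $\mathcal X$ be the space of measurable families $f=(f(x))_{x\in Q}$ of such measures for which $m[f]:=m(f(\cdot))$ lies in $L^1(Q)$. Put

$$
\mathsf d(f,f')=\int_Q\mathcal W_1(f(x),f'(x))\,dx,\qquad I[f]=B+K*m[f].
$$

Then $\|m[f]-m[f']\|_1\le\mathsf d(f,f')$ and $\|I[f]-I[f']\|_\infty\le\kappa\,\mathsf d(f,f')$. For a bounded measurable function $a$ on $Q$, we write $\pi_a\in\mathcal X$ for the family $(\pi_{a(x)})_{x\in Q}$.

### 2.2. Setting and auxiliary results

A neuron with *drift* $h$ is a solution of

$$
du=(h(t)-u)\,dt+\sqrt{2\sigma}\,dW+d\ell,\qquad u\ge0,\tag{2.2}
$$

where $\ell$ is continuous, nondecreasing and grows only when $u=0$. The Skorokhod map solves this equation pathwise. For constant $h$ the invariant law is $\nu_h(du)\propto e^{-(u-h)^2/2\sigma}du$, so that $\pi_a=\nu_{\phi(a)}$.

**Lemma 2.1.** *Let $u,u'$ solve (2.2) with the same noise and locally integrable drifts $h,h'$. For $s\le t$,*

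$$
(u-u')_+(t)\le e^{-(t-s)}(u-u')_+(s)+\int_s^te^{-(t-r)}(h-h')_+(r)\,dr.\tag{2.3}
$$

*For deterministic drifts, the laws satisfy*

$$
\mathcal W_+(\rho(t),\rho'(t))\le e^{-(t-s)}\mathcal W_+(\rho(s),\rho'(s))+\int_s^te^{-(t-r)}(h-h')_+(r)\,dr.\tag{2.4}
$$

*If $|h|\le C_0$ and $\tau\le1/4$, then, with $C=C(C_0,\sigma)$,*

$$
\mathbb E\sup_{s\le t\le s+\tau}|u(t)-u(s)|\le C\sqrt\tau\,(1+\mathbb Eu(s)).\tag{2.5}
$$

Letting $t\to\infty$ in (2.4) gives $\mathcal W_+(\nu_h,\nu_{h'})\le(h-h')_+$. By (2.1), it follows that $\mu$ is nondecreasing and

$$
\mathcal W_+(\pi_a,\pi_b)=(\mu(a)-\mu(b))_+\le L(a-b)_+.\tag{2.6}
$$

In particular $\Psi$ is convex and $C^1$. Since $\Psi^*\ge0$, the energy (1.3) is well defined on $L^1(Q)$, with values in $(-\infty,\infty]$. The function $h\mapsto m(\nu_h)$ is real analytic, being a quotient of Gaussian integrals.

A path $f(t)$ in $\mathcal X$ has drift $h(x,t)$ if each $f(x,t)$ evolves as the law of (2.2) with drift $h(x,\cdot)$. For locally bounded drifts such paths are continuous by (2.5), and

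$$
\mathsf d(f(t),f'(t))\le e^{-(t-s)}\mathsf d(f(s),f'(s))+\int_s^te^{-(t-r)}\|h(r)-h'(r)\|_1\,dr.\tag{2.7}
$$

**Definition 2.2.** Let $J$ be continuous in $(x,t)$, with $\phi(J)\le\bar h$. A path $f$ is *driven by $J$* if it has drift $\phi(J)$. Its *defect* is $\zeta(t)=J(t)-I[f(t)]$.

A solution of (1.2) is a family of paths $f^\beta$ driven by $B+d_v^{-1}\sum_\beta K^\beta*m[f^\beta]$. This is the McKean–Vlasov formulation of [7]. By (2.7), Picard iteration on the input gives a unique global solution for all initial data in $\mathcal X$.

All orientations receive the same input. Hence $y(t)=\max_\beta\mathsf d(f^\beta(t),f^1(t))$ and the defect of $f^1$ satisfy

$$
y(t)\le e^{-(t-s)}y(s),\qquad\|\zeta(t)\|_\infty\le\kappa\,y(t).\tag{2.8}
$$

In a stationary solution all $f^\beta$ therefore coincide, and the stationary states form the set

$$
\mathscr S=\{f\in\mathcal X:\ f=\pi_{I[f]}\}.
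$$

Let $\mathscr M\subset\mathscr S$ consist of the states whose mean is a local minimizer of $\mathcal E$ in $L^1(Q)$. We call $f_*\in\mathscr S$ *stable* if $\sup_{t\ge0}\max_\beta\mathsf d(f^\beta(t),f_*)\to0$ as $\max_\beta\mathsf d(f^\beta(0),f_*)\to0$.

Fix $R\ge1$, let $\bar m=m(\nu_{\bar h})$, and define

$$
\mathcal X_R=\Big\{f\in\mathcal X:\int_Q\mathcal W_+(f(x),\nu_{\bar h})\,dx\le R\Big\},\qquad A=1+|B|+\kappa\big(R+\bar m+\mu(0)\big).\tag{2.9}
$$

Every element of $\mathcal X$ lies in some $\mathcal X_R$. By (2.4), driven paths cannot leave $\mathcal X_R$. This set contains the unit ball around each stationary state, and on it $\|m[f]\|_1\le R+\bar m$ and $|I[f]|\le A-1$. Constants $c,C>0$ may depend on $R$ and on the coefficients.

**Setting 2.3** (the particle system). The torus is partitioned into cells $Q_i\ni x_i$ of volume $1/N$ and diameter at most $\Delta$. The initial data are deterministic, with $(d_vMN)^{-1}\sum u^\beta_{ik}(0)\le R$. The noise is $W^\beta_{\cdot k}=\Sigma^{1/2}\tilde W^\beta_{\cdot k}$, where the $\tilde W^\beta_{ik}$ are independent standard Brownian motions. The $N\times N$ correlation matrix $\Sigma$ has nonnegative entries and constant row sum $\varrho$, and $\Sigma_{ij}=0$ when $|x_i-x_j|>2\epsilon$. Its operator norm is then $\varrho$. The effective size of the network is

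$$
n=MN/\varrho.
$$

Independent noise corresponds to $\epsilon=0$ and $n=MN$. For the periodic mollified noise of [14] on a regular grid, $\varrho\le C(1+N\epsilon^d)$, so $n\ge cM\min\{N,\epsilon^{-d}\}$.

We use two facts about Wiener measure [5]. If a random variable $Z$ changes by at most $\lambda\|\dot w\|_{L^2}$ under every shift $\tilde W\mapsto\tilde W+w$, then

$$
\mathbb P(|Z-\mathbb EZ|>r)\le2e^{-r^2/2\lambda^2}.\tag{2.10}
$$

If $\mathbb P'$ is the law of $\tilde W+w$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give, for every event $E$,

$$
\mathbb P'(E)\le e^{\|\dot w\|_{L^2}^2/2}\,\mathbb P(E)^{1/2}.\tag{2.11}
$$

Finally, call $\psi:(0,\infty)\to(0,\infty)$ *admissible* if it is continuous and nondecreasing and $1/\psi$ is integrable at zero. The square root is admissible, and so are minima and constant rescalings of admissible functions.

**Theorem 2.4** (gradient inequalities). *Let $z_*$ be a critical point of a $C^1$ function $\mathcal J$ on a real Hilbert space $V$. Assume one of the following.*

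*(a) $\mathcal J$ is analytic and its Hessian at $z_*$ is Fredholm of index zero* [19, Theorem 1].

*(b) $\dim V<\infty$ and $\mathcal J$ is definable near $z_*$ in an o-minimal structure* [24, Theorem 1].

*Then there is an admissible $\psi$ such that $\|\nabla\mathcal J(z)\|\ge\psi(|\mathcal J(z)-\mathcal J(z_*)|)$ for all $z$ near $z_*$ with $\mathcal J(z)\ne\mathcal J(z_*)$.*

## 3. The Lyapunov functional

We first measure how far a law $\rho$ is from equilibrium with an input $b\in[-A,A]$. Set

$$
\mathcal B(\rho,b)=\int_b^A\mathcal W_+(\rho,\pi_a)\,da+\int_{-A}^b\mathcal W_+(\pi_a,\rho)\,da\ \ge0.\tag{3.1}
$$

By (2.6), $\mathcal B(\pi_b,b)=0$. Inserting (2.1) into (3.1) separates the two variables:

$$
\mathcal B(\rho,b)=\mathcal H(\rho)+\Psi(b)-b\,m(\rho),\qquad
\mathcal H(\rho):=\frac12\int_{-A}^A\mathcal W_1(\rho,\pi_a)\,da-\frac{\Psi(A)+\Psi(-A)}2.\tag{3.2}
$$

For $f\in\mathcal X$ with $m=m[f]$, we define the functional and, when $f\in\mathcal X_R$, its dissipation:

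$$
\mathcal F(f)=\int_Q\mathcal H(f(x))\,dx-\frac12\langle m,K*m\rangle-B\int_Qm\,dx,\qquad
\mathcal D(f)=\int_Q\mathcal B\big(f(x),I[f](x)\big)\,dx.
$$

**Lemma 3.1.** *The functionals $\mathcal F$ and $\mathcal D$ are bounded and Lipschitz on $\mathcal X_R$. Moreover:*

*(a) On $\mathcal X_R$ we have $c\,\mathsf d(f,\pi_{I[f]})^2\le\mathcal D(f)\le2A\,\mathsf d(f,\pi_{I[f]})$.*

*(b) Every sequence in $\mathcal X_R$ along which $\mathcal D\to0$ has a subsequence converging to a point of $\mathscr S$. In particular, $\mathscr S$ is compact.*

*(c) For measurable $a:Q\to[-A,A]$ we have $\mathcal F(\pi_a)=\mathcal E(\mu(a))$. A stationary state belongs to $\mathscr M$ if and only if it is a local minimizer of $\mathcal F$.*

The next inequality is the basis of all our results.

**Theorem 3.2.** *Every driven path in $\mathcal X_R$ with defect $\zeta$ satisfies, for $s\le t$,*

$$
\mathcal F(f(t))+\int_s^t\mathcal D(f(r))\,dr\le\mathcal F(f(s))+\frac L2\int_s^t\|\zeta(r)\|_2^2\,dr.\tag{3.3}
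$$

*Along every solution of (1.2) with data in $\mathcal X_R$, the quantity*

$$
\mathcal F(f^1)+L\kappa^2\max_\beta\mathsf d(f^\beta,f^1)^2
$$

*is nonincreasing. It is constant on a time interval only if the solution is stationary there.*

We call the numbers $\mathcal F(f)=\mathcal E(m[f])$, $f\in\mathscr S$, *critical values*, and all other real numbers *regular values*.

**Lemma 3.3.** *The following statements hold for all driven paths in $\mathcal X_R$, with constants independent of the path.*

*(a) If $s\le t\le s+2$, then $\mathsf d(f(t),f(s))\le C\big(\mathcal D(f(s))^{1/2}+\sup_{[s,t]}\|\zeta\|_\infty\big)$.*

*(b) For each $\delta>0$ there is $\eta>0$ such that, if $\|\zeta\|_\infty\le\eta$ on $[t-1,t]$ and $\mathsf d(f(t),\mathscr S)\ge\delta$, then $\mathcal F(f(t))\le\mathcal F(f(t-1))-\eta$.*

*(c) For each regular value $\theta$ there is $\eta>0$ such that, if $\|\zeta\|_\infty\le\eta$ on $[s,t]$ and $\mathcal F(f(s))\le\theta$, then $\mathcal F(f(t))\le\theta$.*

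Let $\mathcal E_{\min}$ be the least critical value. The stationary states with this energy are the *ground states*, and they form the set $\mathscr G$.

**Theorem 3.4.** *The set $\mathscr S$ is nonempty, and every solution of (1.2) satisfies $\mathsf d(f^\beta(t),\mathscr S)\to0$ as $t\to\infty$. In particular, every time-periodic solution is stationary. Furthermore, $\mathcal F\ge\mathcal E_{\min}$ on $\mathcal X_R$ and $\mathcal E\ge\mathcal E_{\min}$ on $L^1(Q)$, so that $\emptyset\ne\mathscr G\subset\mathscr M$.*

Patterns come in continuous families of translates, so Theorem 3.4 still allows a solution to drift along $\mathscr S$ forever. In the model, this would mean that the stored position never settles although the animal is at rest. The next lemma excludes such a drift.

**Lemma 3.5.** *Assume (A). For each $f_*\in\mathscr S$ there are an open ball $U\subset\mathcal X_R$ centred at $f_*$ and an admissible $\psi$ such that*

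$$
\mathcal D(f)^{1/2}\ge\psi\big(|\mathcal F(f)-\mathcal F(f_*)|\big)\qquad\text{for }f\in U\text{ with }\mathcal F(f)\ne\mathcal F(f_*).
$$

*In particular, $\mathcal F$ is constant on $U\cap\mathscr S$, and there are finitely many critical values.*

**Theorem 3.6.** *Assume (A). For every solution of (1.2) there is $f_*\in\mathscr S$ such that $\mathsf d(f^\beta(t),f_*)\to0$ for all $\beta$. A stationary state is stable if and only if it belongs to $\mathscr M$.*

We apply this to the transition studied in [9, 11]. If all $K^\beta\le0$, the equation $I_0=B+\hat K(0)\mu(I_0)$ has exactly one solution, and $\pi_{I_0}$ is the only homogeneous stationary state. For analytic $\phi$, put

$$
\gamma(\sigma)=\mu'(I_0)\sup_p\hat K(p).
$$

Since $\mu'(a)=\phi'(a)\operatorname{Var}(\pi_a)/\sigma$, the inequality $\gamma<1$ is the linear stability condition of [9, Theorem 3.6].

**Corollary 3.7.** *Let $\phi$ be analytic and all $K^\beta\le0$.*

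*(a) If $\gamma(\sigma)<1$, the homogeneous state is stable. If $\gamma(\sigma)>1$, it is unstable, and the ground states are stable and nonhomogeneous.*

*(b) Suppose that $\gamma=1$ and $\mu''(I_0)\ne0$ at some $\sigma_c>0$. Suppose also that $\hat K$ attains its maximum at three frequencies with $p_1+p_2+p_3=0$. Then the ground states are nonhomogeneous for all $\sigma$ near $\sigma_c$. For each such $\sigma$ with $\gamma(\sigma)<1$, a stable pattern coexists with the stable homogeneous state.*

The frequency condition is automatic on a hexagonal torus if $K$ is invariant under rotation by $2\pi/3$. The same resonance produces discontinuous transitions in gradient systems [8].

We now return to (1.1). For small $M$, the empirical measure of a column is far from every $\pi_a$. We therefore apply $\mathcal F$ to a different object, the path of laws driven by the realized input $I_{MN}$. The next proposition also allows an additional drift, which will come from a change of measure.

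**Proposition 3.8.** *For each $\eta>0$ there are $T_0,c,\Delta_0,n_0>0$ with the following property. Consider Setting 2.3 with $\Delta\le\Delta_0$ and $n\ge n_0$. Add to the drift of each neuron in column $i$ a deterministic measurable function $g_i(t)$ with $|g_i|\le1$. Let $\hat f$ be the random path which starts from the Dirac mass at zero and has drift $\phi(I_{MN}(x,t))+g_i(t)$ for $x\in Q_i$. Then, for every $t\ge T_0$,*

$$
\mathbb P\Big(\sup_{t\le r\le t+1}\|I_{MN}(r)-I[\hat f(r)]\|_\infty>\eta\Big)\le e^{-cn}.
$$

For $\mathscr A\subset\mathscr S$, write $\operatorname{dist}(J,\mathscr A)=\inf_{f\in\mathscr A}\|J-I[f]\|_\infty$.

**Theorem 3.9.** *Assume (A) and let $\delta>0$. There are $T,c,\Delta_0,\epsilon_0,n_0>0$, depending only on $\delta$, $R$ and the coefficients, such that the following holds in Setting 2.3 when $\Delta\le\Delta_0$ and $n\ge n_0$. Statements (i) and (ii) hold on an event of probability at least $1-e^{-cn}$.*

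*(i) The set of times $t\le e^{cn}$ with $\operatorname{dist}(I_{MN}(t),\mathscr S)>\delta$ has Lebesgue measure at most $T$.*

*(ii) If $f_*\in\mathscr G$ and $\|I_{MN}-I[f_*]\|_\infty\le c$ throughout an interval $[t_0,t_0+T]$, then $\operatorname{dist}(I_{MN}(t),\mathscr G)\le\delta$ for all $t_0\le t\le e^{cn}$.*

*(iii) If also $\epsilon\le\epsilon_0$, then*

$$
\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P\big(\operatorname{dist}(I_{MN}(s),\mathscr M)>\delta\big)\,ds\le e^{-cn}.
$$

**Remark 3.10.** In (iii) the network is fixed while $t\to\infty$. Some restriction on the correlations is needed there. If all columns of a regular grid have the same data and receive the same noise, they remain identical forever, even when the homogeneous state is unstable.

## 4. Proof of the results

**Proof of Lemma 2.1.** The difference $z=u-u'$ is continuous and of finite variation. On $\{z>0\}$ we have $u>0$, so $d\ell=0$ there. Hence

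$$
dz_+=1_{\{z>0\}}\,dz\le\big((h-h')_+-z_+\big)\,dt,
$$

which gives (2.3). Coupling the laws optimally at time $s$ and taking expectations gives (2.4).

Let $Z$ be the supremum in (2.5). By the Skorokhod formula, $Z$ is at most twice the supremum of $\big|\int_s^t(h-u)\,dr+\sqrt{2\sigma}(W(t)-W(s))\big|$. Thus

$$
Z\le2\tau\,(C_0+u(s)+Z)+2\sqrt{2\sigma}\sup_{s\le t\le s+\tau}|W(t)-W(s)|.
$$

Since $2\tau\le1/2$, (2.5) follows. ∎

**Proof of Lemma 3.1.** Boundedness and the Lipschitz property follow from (3.2) and the bounds stated after (2.9).

(a) The function $\mathcal B(\cdot,b)$ is $2A$-Lipschitz and vanishes at $\pi_b$. This gives the upper bound.

Let $|b|\le A-1$ and $w=\mathcal W_1(\rho,\pi_b)$. One of $\mathcal W_+(\rho,\pi_b)$ and $\mathcal W_+(\pi_b,\rho)$ is at least $w/2$. In the first case, (2.6) and the triangle inequality give $\mathcal W_+(\rho,\pi_{b+r})\ge w/2-Lr$ for $r\ge0$. In the second case the same bound holds for $\mathcal W_+(\pi_{b-r},\rho)$. Therefore

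$$
\mathcal B(\rho,b)\ge\int_0^1\Big(\frac w2-Lr\Big)_+dr\ge\min\Big\{\frac{w^2}{8L},\frac w4\Big\}.
$$

The middle expression is convex in $w$. Jensen's inequality in $x$ gives the lower bound, because $\mathsf d(f,\pi_{I[f]})$ is bounded on $\mathcal X_R$.

(b) The inputs $I[f]$, $f\in\mathcal X_R$, are uniformly bounded and equicontinuous. Along a subsequence, $I[f_j]\to I_*$ uniformly. By (a) and (2.6), $f_j\to\pi_{I_*}$. Hence $I[\pi_{I_*}]=I_*$, that is, $\pi_{I_*}\in\mathscr S$.

(c) By (3.2), $\mathcal H(\pi_b)=b\mu(b)-\Psi(b)=\Psi^*(\mu(b))$. This proves the first claim.

Let $\|m\|_1\le R+\bar m$, and let $\tilde m$ be the truncation of $m$ to $[\mu(-A),\mu(A)]$. Choose a measurable $a:Q\to[-A,A]$ with $\mu(a)=\tilde m$, and with $a=\pm A$ where $\pm(m-\tilde m)>0$. Then

$$
\Psi^*(m)\ge am-\Psi(a)=\Psi^*(\tilde m)+A|m-\tilde m|.
$$

If $m=m[f]$, the same lower bound holds for $\mathcal H(f(x))$, since $\mathcal B\ge0$. Replacing $m$ by $\tilde m$ changes the last two terms of (1.3) by

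$$
\big\langle m-\tilde m,\ B+\tfrac12K*(m+\tilde m)\big\rangle.
$$

As $|\tilde m|\le|m|+\mu(0)$, this is at most $A\|m-\tilde m\|_1$ in absolute value. Consequently

$$
\mathcal E(m)\ge\mathcal E(\tilde m)=\mathcal F(\pi_a),\qquad\text{and}\qquad\mathcal F(f)\ge\mathcal E(\tilde m)\ \text{ if }m=m[f].\tag{4.1}
$$

If $f_*\in\mathscr S$ has mean $m_*$, then $\mathsf d(\pi_a,f_*)=\|\tilde m-m_*\|_1\le\|m-m_*\|_1$. The two inequalities in (4.1) now give the two implications. ∎

**Proof of Theorem 3.2.** Write $m_t=m[f(t)]$ and $I_t=I[f(t)]$, and let $J$ be the driving input. Fix $x$ and $b\in[-A,A]$. We apply (2.4) to each integrand of (3.1), comparing $f(x,\cdot)$ with the constant path $\pi_a$. By (H1), for every $j\in\mathbb R$,

$$
\int_b^A(\phi(j)-\phi(a))_+\,da+\int_{-A}^b(\phi(a)-\phi(j))_+\,da\le\frac L2(j-b)^2,
$$

since only values of $a$ between $b$ and $j$ contribute. Hence

$$
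\mathcal B(f(x,t),b)\le e^{-(t-s)}\mathcal B(f(x,s),b)+\frac L2\int_s^t(J(x,r)-b)^2\,dr.\tag{4.2}
$$

Because $K$ is even, (3.2) gives the identity

$$
\mathcal F(f(t))-\mathcal F(f(s))=\int_Q\big[\mathcal B(f(t),I_s)-\mathcal B(f(s),I_s)\big]dx-\frac12\big\langle m_t-m_s,K*(m_t-m_s)\big\rangle.
$$

Taking $b=I_s(x)$ in (4.2), we obtain

$$
\mathcal F(f(t))-\mathcal F(f(s))\le-\big(1-e^{-(t-s)}\big)\mathcal D(f(s))+\frac L2\int_s^t\|J(r)-I_s\|_2^2\,dr+\frac\kappa2\|m_t-m_s\|_1^2.\tag{4.3}
$$

Taking expectations in (2.2) gives

$$
m_t-m_s=\int_s^t\big(\phi(J(r))-m_r\big)\,dr+\mathbb E[\ell(t)-\ell(s)].
$$

The last term is nonnegative, and the identity itself shows that it is integrable in $x$. Thus $t\mapsto m_t\in L^1(Q)$ has locally bounded variation. It is also continuous, so $\sum_j\|m_{t_{j+1}}-m_{t_j}\|_1^2\to0$ along partitions with vanishing mesh. Sum (4.3) over such partitions of $[s,t]$. Since $\mathcal D(f(r))$ and $I_r$ are continuous in $r$, the limit is (3.3).

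For a solution of (1.2), (2.8) gives $y(t)^2-y(s)^2\le-2\int_s^ty^2\,dr$. Together with (3.3), this shows that $\mathcal F(f^1)+L\kappa^2y^2$ decreases on $[s,t]$ by at least $\int_s^t\big(\mathcal D(f^1)+L\kappa^2y^2\big)dr$. By Lemma 3.1(a), this integral vanishes only if the solution is stationary on $[s,t]$. ∎

**Proof of Lemma 3.3.** (a) Let $w(r)=\mathsf d(f(r),\pi_{I[f(s)]})$. We have

$$
\|J(r)-I[f(s)]\|_\infty\le\|\zeta(r)\|_\infty+\kappa\,(w(r)+w(s)).
$$

By (2.7) and Grönwall's lemma, $w(t)\le C\big(w(s)+\sup_{[s,t]}\|\zeta\|_\infty\big)$. Now use $\mathsf d(f(t),f(s))\le w(t)+w(s)$ and Lemma 3.1(a).

(b) Suppose that the claim fails along a sequence of paths with $\eta\to0$. By (3.3), $\int_{t-1}^t\mathcal D(f(r))\,dr\to0$. So there are times $s\in[t-1,t]$ with $\mathcal D(f(s))\to0$. By Lemma 3.1(b), $f(s)$ converges to a stationary state along a subsequence. By (a), $f(t)$ has the same limit, which is a contradiction.

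(c) By Lemma 3.1(b), there is $c>0$ such that $\mathcal D\ge c$ on $\mathcal X_R\cap\{|\mathcal F-\theta|\le c\}$. If $L\eta^2/2\le c$, then (3.3) shows that the continuous function $\mathcal F(f(\cdot))$ is nonincreasing on every interval that it spends in $[\theta-c,\theta+c]$. It therefore cannot cross $\theta$ upwards. ∎

**Proof of Theorem 3.4.** Take $R$ so large that the data lie in $\mathcal X_R$. By Theorem 3.2 and (2.8), $\mathcal F(f^1(t))$ has a finite limit and the defect tends to zero. Lemma 3.3(b) then shows that $\mathscr S\ne\emptyset$ and $\mathsf d(f^1(t),\mathscr S)\to0$. The other orientations follow by (2.8). Since $\mathscr S$ is compact, the limit of $\mathcal F(f^1(t))$ is a critical value.

If all orientations start from the same $f\in\mathcal X_R$, then $\mathcal F$ decreases to this critical value. Hence $\mathcal F(f)\ge\mathcal E_{\min}$.

Given $m\in L^1(Q)$, (4.1) with large $R$ gives $\mathcal E(m)\ge\mathcal E(\mu(a))$ for some bounded $a$. Enlarge $R$ so that $\pi_a\in\mathcal X_R$. Then $\mathcal E(\mu(a))=\mathcal F(\pi_a)\ge\mathcal E_{\min}$. ∎

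**Proof of Lemma 3.5.** Let $V$ be the space of real $L^2$ functions with Fourier support in $\{\hat K\ne0\}$. Let $P$ and $\Theta$ be the Fourier multipliers $|\hat K|^{1/2}$ and $\operatorname{sign}\hat K$. Then $K*m=\Theta P^2m$, and $\Theta$ is a self-adjoint involution of $V$. By (H2), $P$ is bounded from $L^1$ to $V$ and from $V$ to $C(Q)$, and it is compact on $V$. Define the $C^1$ function

$$
\mathcal J(z)=\frac12\langle z,\Theta z\rangle-\int_Q\Psi(B+\Theta Pz)\,dx,\qquad z\in V.
$$

For $f\in\mathcal X_R$ and $z=Pm[f]$ we have $B+\Theta Pz=I[f]$. By (3.2) and Lemma 3.1(a),

$$
\mathcal F(f)=\mathcal D(f)+\mathcal J(z),\qquad
\|\nabla\mathcal J(z)\|_2=\big\|P\big(m[f]-\mu(I[f])\big)\big\|_2\le C\,\mathcal D(f)^{1/2}.\tag{4.4}
$$

In particular, $z_*=Pm[f_*]$ is a critical point of $\mathcal J$. We check that Theorem 2.4 applies there.

If $\phi$ is analytic, $\Psi$ extends holomorphically to a neighbourhood of each compact interval. Since $P$ maps $V$ boundedly into $C(Q)$, the function $\mathcal J$ is analytic. Its Hessian is $\Theta$ plus a compact operator, so we are in case (a).

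If $\phi(a)=a_+$ and $K$ is a trigonometric polynomial, then $\dim V<\infty$. On each half-line, $\Psi$ agrees with a function analytic on $\mathbb R$. So the integrand in $\mathcal J$ is globally subanalytic in $(z,x)$, for $z$ in a closed ball and $x$ in a closed fundamental parallelepiped. Parameter integrals of such functions are finite sums of products of globally subanalytic functions and their logarithms [15, 17]. They are thus definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, and we are in case (b).

Let $\psi_0$ be the resulting admissible function. Let $f$ be close to $f_*$, with $v=|\mathcal F(f)-\mathcal F(f_*)|>0$. By (4.4), either $\mathcal D(f)\ge v/2$ or $|\mathcal J(z)-\mathcal J(z_*)|\ge v/2$. Hence

$$
\mathcal D(f)^{1/2}\ge\min\big\{\sqrt{v/2},\ C^{-1}\psi_0(v/2)\big\}=:\psi(v).
$$

It follows that $\mathcal F$ is locally constant on the compact set $\mathscr S$, so it takes finitely many values there. ∎

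**Proof of Theorem 3.6.** By (2.8), it suffices to follow $f=f^1$. Its defect is at most $\alpha e^{-t}$, where $\alpha=\kappa y(0)$. Fix $f_*\in\mathscr S$, with $U$ and $\psi$ as in Lemma 3.5. Let $C_1=\frac12+\frac L4$ and set

$$
Y(t)=\mathcal F(f(t))-\mathcal F(f_*)+C_1\alpha^2e^{-2t},\qquad q(t)=\big(\mathcal D(f(t))+\alpha^2e^{-2t}\big)^{1/2}.
$$

The function $Y$ is continuous, and by (3.3) it satisfies $-dY\ge q^2\,dt$ as measures.

*Step 1: a length estimate.* Suppose that $f\in U$ and $Y\ge0$ on $[s,t]$. Where $Y>0$, one of $\mathcal F(f)-\mathcal F(f_*)$ and $C_1\alpha^2e^{-2t}$ is at least $Y/2$. Therefore $q\ge\psi_1(Y)$, with the admissible function

$$
\psi_1(v)=\min\big\{\psi(v/2),\sqrt{v/(2C_1)}\big\}.
$$

Thus $q\,dt\le-dY/\psi_1(Y)$ as long as $Y>0$. If $Y$ reaches zero, both $Y$ and $q$ vanish on the rest of $[s,t]$. Hence $\int_s^tq\,dr\le\int_0^{Y(s)}dv/\psi_1(v)$.

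Put $r_0=s$. For $1\le j\le\lfloor t-s\rfloor$, let $r_j$ minimize $q$ on $[s+j-1,s+j]$. Consecutive terms of the sequence $r_0,r_1,\dots,t$ are at most $2$ apart. Summing Lemma 3.3(a) along this sequence gives

$$
\mathsf d(f(t),f(s))\le C\sum_jq(r_j)\le C\Big(q(s)+\int_0^{Y(s)}\frac{dv}{\psi_1(v)}\Big).\tag{4.5}
$$

*Step 2: convergence.* By Theorem 3.4, there are $s_j\to\infty$ and $f_*\in\mathscr S$ with $f(s_j)\to f_*$. For this choice of $f_*$, the function $Y$ decreases to zero and $q(s_j)\to0$. So the right-hand side of (4.5) at $s=s_j$ tends to zero. By continuity, the path stays in $U$ after time $s_j$ when $j$ is large. Then (4.5) holds for all $t\ge s_j$, and $f(t)\to f_*$.

*Step 3: stability.* Let $f_*\in\mathscr M$. By Lemma 3.1(c), we may shrink $U$ so that $\mathcal F\ge\mathcal F(f_*)$ on it. Then $Y\ge0$ while $f\in U$. Both $Y(0)$ and $q(0)$ tend to zero as the data tend to $f_*$. By (4.5) with $s=0$, the path never leaves $U$ and stays uniformly close to $f_*$.

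*Step 4: instability.* Let $f_*\in\mathscr S\setminus\mathscr M$. By Lemma 3.1(c), there are data arbitrarily close to $f_*$ with $\mathcal F<\mathcal F(f_*)$. Start all orientations from such a datum. The solution converges to a stationary state of energy less than $\mathcal F(f_*)$. By Lemma 3.5, that state lies outside $U$. ∎

**Proof of Corollary 3.7.** Write $m_0=\mu(I_0)$. We use Theorems 3.4 and 3.6 throughout.

(a) Let $\gamma<1$. Choose $\vartheta>\mu'(I_0)$ with $\vartheta\sup\hat K\le1$. For small $\chi$ we have $\Psi(I_0+\chi)\le\Psi(I_0)+m_0\chi+\vartheta\chi^2/2$. Hence, for all real $w$,

$$
\Psi^*(m_0+w)\ge\Psi^*(m_0)+I_0w+\chi w-\vartheta\chi^2/2.
$$

Given $w\in L^1(Q)$, take $\chi$ with $\hat\chi=(\hat K)_+\hat w$. By (H2), $\|\chi\|_\infty\le C\|w\|_1$. So for small $\|w\|_1$,

$$
\mathcal E(m_0+w)-\mathcal E(m_0)\ge\sum_p\Big((\hat K)_+-\frac\vartheta2(\hat K)_+^2-\frac12\hat K\Big)|\hat w|^2\ge0.
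$$

Thus $\pi_{I_0}\in\mathscr M$.

Let $\gamma>1$. Then $\mu'(I_0)>0$, so $\Psi^*$ is smooth near $m_0$, with $(\Psi^*)''(m_0)=1/\mu'(I_0)$. The second variation of $\mathcal E$ along $\cos(p\cdot x)$ is negative for some $p$. Hence $\pi_{I_0}\notin\mathscr M$. Since $\mathscr G\subset\mathscr M$, the ground states are stable and nonhomogeneous.

(b) Let $w=\sum_{j=1}^3\cos(p_j\cdot x)$. Its Fourier coefficients are nonnegative and $p_1+p_2+p_3=0$, so $\int_Qw^3\,dx>0$. At $\sigma_c$, the first and second variations of $\mathcal E$ along $w$ vanish, and

$$
\mathcal E(m_0+rw)-\mathcal E(m_0)=-\frac{\mu''(I_0)}{6\mu'(I_0)^3}\,r^3\int_Qw^3\,dx+O(r^4).
$$

Choose a small $r$ for which this is negative, and write $m_0+rw=\mu(a)$ with $a$ continuous. For this fixed $a$, both $\mathcal E(\mu(a))$ and $\mathcal E(\mu(I_0))$ depend continuously on $\sigma$. The strict inequality therefore persists near $\sigma_c$, so $\pi_{I_0}\notin\mathscr G$ there. The last claim follows from (a). ∎

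**Proof of Proposition 3.8.** We write $\operatorname{Av}$ for the average over the indices $(\beta,i,k)$.

*Step 1: concentration.* Let $v^\beta_{ik}$ solve (2.2) with noises $W^\beta_{ik}$, and with deterministic data and drifts. Shifting $\tilde W$ by $w$ adds $\sqrt{2\sigma}\,(\Sigma^{1/2}\dot w)^\beta_{ik}$ to the drifts. By (2.3) and the Cauchy–Schwarz inequality, the shifted processes $v'$ satisfy

$$
\operatorname{Av}\sup_r|v-v'|(r)\le\sqrt\sigma\,\operatorname{Av}\big\|(\Sigma^{1/2}\dot w)^\beta_{ik}\big\|_{L^2}\le\sqrt{\sigma/n}\;\|\dot w\|_{L^2}.
$$

So (2.10) applies, with $\lambda=Cn^{-1/2}$, to every functional of $v$ that is Lipschitz for the norm $\operatorname{Av}\sup_r|\cdot|$.

By (2.3), each $u^\beta_{ik}$ is dominated by the neuron with the same datum and noise and with drift $\bar h+1$. Put $R_1=R+m(\nu_{\bar h+1})+1$. Then (2.4) and concentration give, for every $s\ge0$,

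$$
\mathbb P(\operatorname{Av}u(s)>R_1)\le2e^{-cn}.\tag{4.6}
$$

The same comparison shows that $\|m[\hat f(s)]\|_1\le R_1$ always.

*Step 2: coupling on one window.* Let $s=t-T_0$. Condition on the past up to time $s$, on the event $\operatorname{Av}u(s)\le R_1$. Let $(\bar f^\beta)$ solve (1.2) from time $s$, with the additional drift $g_i$ on $Q_i$ and with data

$$
\bar f^\beta(x,s)=\frac1M\sum_k\delta_{u^\beta_{ik}(s)},\qquad x\in Q_i.
$$

Its total mean activity stays below $2R_1$. Its input $\bar I$ is therefore bounded and oscillates by at most $C\omega$ on each cell, where $\omega$ is the modulus of continuity of the kernels at scale $\Delta$.

Let $v^\beta_{ik}$ start from $u^\beta_{ik}(s)$, with noise $W^\beta_{ik}$ and drift $\phi(\bar I(x_i,\cdot))+g_i$. For a given drift the evolution of laws is linear. Hence, by (2.4), $M^{-1}\sum_k\mathbb Ev^\beta_{ik}$ differs from $m[\bar f^\beta]$ by at most $C\omega$ on $Q_i$. Set

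$$
\xi(x,r)=\operatorname{Av}\big[K^\beta(x-x_i)\big(v^\beta_{ik}(r)-\mathbb Ev^\beta_{ik}(r)\big)\big].
$$

Then $\|I_{MN}-\bar I\|_\infty\le\kappa\operatorname{Av}|u-v|+\|\xi\|_\infty+C\omega$. By (2.3) and Grönwall's lemma,

$$
Z:=\sup_{[s,t+1]}\|I_{MN}-\bar I\|_\infty\le C_{T_0}\Big(\sup_{[s,t+1]}\|\xi\|_\infty+\omega\Big).\tag{4.7}
$$

Expand the kernels in Fourier series and apply Step 1 to each mode. By (H2), this gives $\mathbb E\|\xi(r)\|_\infty\le Cn^{-1/2}$. By (2.5),

$$
\mathbb E\sup_{[r,r+\tau]}\|\xi\|_\infty\le C\big(n^{-1/2}+\sqrt\tau\big).
$$

This supremum is again a Lipschitz functional of $v$. Given $\eta'>0$, take $\tau$ small, apply (2.10), and sum over intervals of length $\tau$ covering $[s,t+1]$. For large $n$ and some $c=c(\eta',T_0)>0$ we get

$$
\mathbb P\Big(\sup_{[s,t+1]}\|\xi\|_\infty>\eta'\Big)\le e^{-cn}.\tag{4.8}
$$

*Step 3: loss of memory.* For $r\in[t,t+1]$, (2.7) gives

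$$
\frac1{d_v}\sum_\beta\mathsf d(\bar f^\beta(r),\hat f(r))\le2R_1e^{-T_0}+LZ.
$$

Therefore

$$
\|I_{MN}(r)-I[\hat f(r)]\|_\infty\le2\kappa R_1e^{-T_0}+(1+\kappa L)Z.
$$

Choose $T_0$ so that the first term is at most $\eta/2$. Then choose $\eta'$ and $\Delta_0$ so that, by (4.7), the second is at most $\eta/2$ outside the event in (4.8). The result follows from (4.6) and (4.8). ∎

**Proof of Theorem 3.9.** Let $\hat f$ be the path of Proposition 3.8 with $g_i=0$. It lies in $\mathcal X_R$ and is driven by $I_{MN}$, and the proposition bounds its defect $\zeta$. Write $F(t)=\mathcal F(\hat f(t))$. For $\mathscr A\subset\mathscr S$,

$$
\operatorname{dist}(I_{MN}(t),\mathscr A)\le\|\zeta(t)\|_\infty+\kappa\,\mathsf d(\hat f(t),\mathscr A).\tag{4.9}
$$

The constants in the statement will be adjusted finitely many times.

*Step 1: proof of (i).* Choose $0<\delta_1\le\min\{1,\delta/(2\kappa)\}$ so small that $\mathcal E_{\min}$ is the only critical value not exceeding $\mathcal E_{\min}+(1+\operatorname{Lip}\mathcal F)\delta_1$. Let $\eta_1\le\delta_1$ be given by Lemma 3.3(b) for $\delta_1$. Let $\Lambda$ be a finite set of regular values that meets every open interval of length $\eta_1$ in $[\mathcal E_{\min},\sup_{\mathcal X_R}\mathcal F+1]$. Choose $\eta\le\eta_1$ for which Lemma 3.3(c) holds at every $\theta\in\Lambda$.

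By Proposition 3.8 and a union bound, for some $c>0$ we have $\|\zeta\|_\infty\le\eta$ on $[T_0,e^{cn}]$ with probability at least $1-e^{-cn}$. We work on this event.

Suppose that $t\in[T_0+1,e^{cn}]$ and $\operatorname{dist}(I_{MN}(t),\mathscr S)>\delta$. By (4.9), $\mathsf d(\hat f(t),\mathscr S)\ge\delta_1$. Lemma 3.3(b) then gives

$$
F(t)\le\theta<F(t-1)\qquad\text{for some }\theta\in\Lambda.\tag{4.10}
$$

No level in $\Lambda$ is crossed upwards on $[T_0,e^{cn}]$. So, for each $\theta$, the times satisfying (4.10) have measure at most one. This proves (i) for any $T\ge T_0+1+\#\Lambda$.

*Step 2: proof of (ii).* Take $\theta\in\Lambda\cap(\mathcal E_{\min},\mathcal E_{\min}+\eta_1)$. We may assume $c\le\delta$, so only times $t\in[t_0+T,e^{cn}]$ need to be considered. Under the hypothesis of (ii), (2.7) gives

$$
\mathsf d(\hat f(t_0+T-1),f_*)\le Ce^{-T}+Lc.
$$

For large $T$ and small $c$, it follows that $F(t_0+T-1)\le\theta$. By Lemma 3.3(c), $\mathcal E_{\min}\le F\le\theta$ from then on, so $F$ cannot drop by $\eta_1$. By Lemma 3.3(b), $\hat f(t)$ is within $\delta_1$ of a stationary state. By the choice of $\delta_1$, that state is a ground state. Now (4.9) gives (ii).

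*Step 3: downward crossings are rare in the long run.* For events $E_s$, write

$$
\overline{\mathbb P}(E_s)=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P(E_s)\,ds.
$$

Let $\theta$ be a regular value and $S\ge1$ an integer. By Lemma 3.3(c) and Proposition 3.8, there is $c_\theta>0$, independent of $S$, such that

$$
\mathbb P\big(F(s)\le\theta<F(s+S)\big)\le Se^{-c_\theta n}
$$

for large $s$ and $n$ and small $\Delta$. Let $D_s(\theta,S)=\{F(s+S)\le\theta<F(s)\}$. The probabilities of the downward and upward crossings differ by $\mathbb P(F(s+S)\le\theta)-\mathbb P(F(s)\le\theta)$, whose time average tends to zero. Hence

$$
\overline{\mathbb P}\big(D_s(\theta,S)\big)\le Se^{-c_\theta n}.\tag{4.11}
$$

The argument leading to (4.10) applies with any $\delta_2>0$ in place of $\delta_1$. Combined with (4.11) for $S=1$ and with Proposition 3.8, it gives

$$
\overline{\mathbb P}\big(\mathsf d(\hat f(s),\mathscr S)\ge\delta_2\big)\le e^{-cn},\qquad c=c(\delta_2)>0.\tag{4.12}
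$$

*Step 4: unstable states are rare.* Let $f_*\in\mathscr S\setminus\mathscr M$. We claim that there are $\eta,c>0$ such that, for large $n$ and small $\Delta$ and $\epsilon$,

$$
\overline{\mathbb P}\big(\mathsf d(\hat f(s),f_*)<\eta\big)\le e^{-cn}.\tag{4.13}
$$

Fix $\theta<\mathcal F(f_*)$ such that $[\theta,\mathcal F(f_*))$ contains no critical value. Let $r\in(0,1)$ be small, to be chosen in terms of $c_\theta$. By Lemma 3.1(c), there is $f_1(0)$ within distance $r$ of $f_*$ with $\mathcal F(f_1(0))<\mathcal F(f_*)$. Let $f_1$ be the solution of (1.2) with this datum in all orientations. Then $\mathcal F(f_1(t))$ decreases to a critical value, which must be less than $\theta$.

Let $f_2$ be the path that starts at $f_*$ and is driven by $I[f_1]$. By (2.7), $\mathsf d(f_1(t),f_2(t))\le re^{-t}$. So $f_2$ has drift $\phi(I[f_2])+g$, where

$$
g=\phi(I[f_1])-\phi(I[f_2])
$$

is continuous and satisfies $\|g(t)\|_\infty\le L\kappa re^{-t}$.

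Given $s$ and an integer $S$, define

$$
g_i(s+t)=\frac1\varrho\sum_j\Sigma_{ij}\,g(x_j,t)\quad\text{for }0\le t\le S,\qquad g_i=0\quad\text{otherwise}.
$$

Adding these drifts to (1.1) amounts to shifting each $\tilde W^\beta_{\cdot k}$ on $[s,s+S]$ with velocity $(2\sigma)^{-1/2}\varrho^{-1}\Sigma^{1/2}(g(x_j,t))_j$. The total shift $w$ satisfies

$$
\|\dot w\|_{L^2}^2\le\frac{d_vMN}{2\sigma\varrho}\int_0^\infty\|g(t)\|_\infty^2\,dt\le Cr^2n,
$$

with $C$ independent of $r$ and $S$. Fix $r$ so that $Cr^2\le c_\theta/2$ and $L\kappa r\le1$. Let $\mathbb P'$ be the shifted law. It agrees with $\mathbb P$ up to time $s$.

Let $\hat f'$ be the path of Proposition 3.8 with the drifts $g_i$. It coincides with $\hat f$ up to time $s$. Let $\eta>0$. For large $s$, outside an event of $\mathbb P'$-probability at most $Se^{-c(\eta)n}$, we have

$$
\|I_{MN}-I[\hat f']\|_\infty\le\eta\qquad\text{on }[s,s+S].\tag{4.14}
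$$

Each $g_i$ is an average of values of $g$ within distance $2\epsilon$ of $x_i$. So for small $\Delta$ and $\epsilon$ we have $|g_i(s+t)-g(x,t)|\le\eta$ on $Q_i\times[0,S]$.

Suppose that (4.14) holds and $\mathsf d(\hat f(s),f_*)<\eta$. By (2.7) and Grönwall's lemma, $\mathsf d(\hat f'(s+t),f_2(t))\le C_S\eta$ for $t\le S$. Consequently

$$
\|I_{MN}(s+t)-I[f_1(t)]\|_\infty\le C_S\eta+\kappa re^{-t}.
$$

The paths $\hat f$ and $f_1$ are driven by these two inputs, so (2.7) gives

$$
\mathsf d(\hat f(s+S),f_1(S))\le C(1+S)e^{-S}+C_S\eta.
$$

Choose first $S$ large and then $\eta$ small. Since $\mathcal F$ is Lipschitz and $\lim_t\mathcal F(f_1(t))<\theta<\mathcal F(f_*)$, the event $D_s(\theta,S)$ then occurs. By (2.11),

$$
\mathbb P\big(\mathsf d(\hat f(s),f_*)<\eta\big)=\mathbb P'\big(\mathsf d(\hat f(s),f_*)<\eta\big)\le Se^{-c(\eta)n}+e^{c_\theta n/4}\,\mathbb P\big(D_s(\theta,S)\big)^{1/2}.
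$$

Average in $s$, and use the Cauchy–Schwarz inequality and (4.11). The result is at most $Se^{-c(\eta)n}+\sqrt S\,e^{-c_\theta n/4}$, which proves (4.13).

*Step 5: proof of (iii).* The compact set $\{f\in\mathscr S:\mathsf d(f,\mathscr M)\ge\delta_1\}$ is covered by finitely many open balls for which (4.13) holds. Together with the open $\delta_1$-neighbourhood of $\mathscr M$, they cover $\mathscr S$. By compactness they also cover a $\delta_2$-neighbourhood of $\mathscr S$, for some $\delta_2>0$. Hence (4.12) and (4.13) give

$$
\overline{\mathbb P}\big(\mathsf d(\hat f(s),\mathscr M)\ge\delta_1\big)\le Ce^{-cn}.
$$

Statement (iii) follows from (4.9) and Proposition 3.8 with $\eta=\delta/2$, after decreasing $c$ and increasing $n_0$. ∎
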